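\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sequential Submodular Maximization without Global Non-negativity:\\ A Tight $4^{-4/3}$ Threshold and a Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-monotone sequential submodular maximization, one ranks up to $k$ items, and the $j$-th utility function $f_j$ is evaluated on the first $j$ of them. Tang and Yuan give a $0.134$-approximation when every $f_j$ is non-negative on all sets, including sets too large to be displayed. We determine how far this hypothesis can be weakened. Suppose that $f_j$ is non-negative only on sets of at most $j$ items. If the ranking may contain empty slots, the optimal polynomial-query ratio is exactly $4^{-4/3}\approx0.1575$. If empty slots may appear only at the end, it is $\Theta(1/\log k)$. If every slot must be filled, it is exponentially small. We also allow non-negativity up to size $(1+\delta)j$, for $\delta\in[0,1]$. For the special case of a single function under a cardinality constraint, the threshold is exactly $(1+\delta)4^{-4/3}$, whereas it is at least $4/9$ under global non-negativity. All the lower bounds come from one piecewise polynomial in two variables.
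\end{abstract}

\section{Introduction}

A platform that ranks products must serve customers who stop reading at different points. Sequential submodular maximization \citep{asadpour} models this with the objective
\begin{equation}\label{eq:F}
F(\pi)=\sum_{j=1}^k\lambda_j f_j(\pi_{[j]}).
\end{equation}
Here $\pi_{[j]}$ is the set of items in the first $j$ slots of the ranking $\pi$, $\lambda_j$ is the share of customers with patience level $j$, and $f_j$ is their submodular utility. \citet{tang} introduced the non-monotone version (NSM). On a ground set of $n$ items, they obtain ratio $0.134$ for rankings of flexible length and $0.134(1-k/n)$ for rankings of fixed length. For identical utilities they obtain a constant ratio at every fixed length.

These guarantees assume that each $f_j$ is non-negative on every subset of the ground set, although (\ref{eq:F}) never evaluates $f_j$ on more than $j$ items. The assumption is restrictive, because a penalty for redundancy that is tuned for short lists can make large sets very negative. For instance, the experiments of \citet{tang} use the diversity term
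\[
\sum_{a\in S}\sum_{b\in V}w_{ab}-35\sum_{a,b\in S}w_{ab},\qquad w_{ab}\ge0,
\]
which equals $-34\sum_{a,b}w_{ab}$ at $S=V$. Adding a constant restores non-negativity but does not preserve approximation ratios.

We ask which guarantees are possible when $f_j$ is non-negative only on sets of at most $\lceil(1+\delta)j\rceil$ items. We call $\delta\in[0,1]$ the \emph{slack}. Slack $0$ covers the sets that a customer can see, and slack $1$ covers unions of two such sets. Throughout, let
\[
\rho=4^{-4/3}=0.15749\ldots
\]
Our contributions are as follows. Each lower bound holds for randomized algorithms with unlimited computation, which may query the utilities on arbitrary sets.

\begin{enumerate}
\item With slack $0$ and empty slots allowed, we give a polynomial-time $\rho$-approximation. Ratio $\rho+\varepsilon$ requires exponentially many queries (Theorems \ref{thm:hard0} and \ref{thm:alg0}).

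\item For the flexible length problem of Tang and Yuan, the optimal ratio is $\Theta(\delta+1/\log k)$ (Theorems \ref{thm:hard1} and \ref{thm:alg1}). Thus no algorithm retains a constant guarantee at slack $0$. By the first result, the cause is the rule against empty slots between items.

\item With a single patience level, the flexible length problem is submodular maximization under a cardinality constraint. Its threshold is exactly $(1+\delta)\rho$ for every $\delta\in[0,1]$ (Theorems \ref{thm:hard0} and \ref{thm:single1}).

\item For the fixed length problem with $k\le n/2$, the threshold lies between $\rho\delta/(1+\delta)$ and $\delta/3$. With a single patience level it is asymptotic to $\delta/3$ as $\delta\to0$. At slack $0$ only exponentially small ratios are possible, even for identical utilities (Theorems \ref{thm:hard2} and \ref{thm:alg2}).
\end{enumerate}
We do not determine the exact constants for general weights in items 2 and 4, and we do not treat $\delta>1$.

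\paragraph{Additional related work.}
\citet{asadpour} obtain the optimal ratio $1-1/e$ for monotone utilities. For one globally non-negative function under a cardinality constraint, \citet{aggarwal} obtain ratio $4/9-\varepsilon$ and hardness about $0.4704$, and \citet{feldman} concurrently prove hardness $8/17$. To our knowledge, these were also the strongest hardness bounds for a cardinality constraint under our weaker hypothesis, and no guarantee had been stated under it. Earlier work on objectives with negative values gives guarantees in terms of a decomposition into a submodular and a linear part \citep{harshaw,bodek,qi}, or in terms of curvature \citep{chen}.

Our algorithms are Random Greedy and versions of Residual Random Greedy, both due to \citet{buchbinder}, combined with random backup items as in \citet{tang}. The new part is the analysis. The usual argument follows the union of the current solution with the remaining optimal items. We use a random half of these items, which leaves room for further greedy choices. Our lower bounds hide a random optimal set, in the manner of \citet{nemhauser}, \citet{feige} and \citet{vondrak}. There the new part is the function that matches this analysis.

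\section{Preliminaries and Problem Statement}

\textbf{Notations.} Let $[k]=\{1,\dots,k\}$ and $f(i\mid S)=f(S\cup\{i\})-f(S)$, which is zero if $i\in S$. A function $f:2^V\to\mathbb R$ is submodular if $f(i\mid S)\ge f(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$. We use the following standard consequences, which hold for all sets $S,T$ and need no assumption on signs. First,
\begin{equation}\label{eq:sub}
\sum_{i\in T}f\bigl(i\mid S\cup(T\setminus\{i\})\bigr)\ \le\ f(S\cup T)-f(S)\ \le\ \sum_{i\in T}f(i\mid S).
\end{equation}
Second, if a random set $X\subseteq T$ has the same distribution as $T\setminus X$, then
\begin{equation}\label{eq:half}
\E f(S\cup X)\ge\tfrac12\bigl(f(S)+f(S\cup T)\bigr).
\end{equation}
Third, if $X_b$ is a uniformly random $b$-subset of $T$, then $\E f(S\cup X_b)$ is concave in $b$.

An instance consists of a ground set $V$ of $n\ge k$ items, weights $\lambda_1,\dots,\lambda_k\ge0$, and value oracles for submodular functions $f_1,\dots,f_k:2^V\to\mathbb R$. It has \emph{slack} $\delta\in[0,1]$ if
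\[
f_j(S)\ge0\quad\text{whenever}\quad |S|\le m_j:=j+\lceil\delta j\rceil .
\]
It has a \emph{single patience level} if $\lambda_k=1$ and all other weights are zero.

A ranking has $k$ slots, each empty or holding one item, and no item appears twice. We maximize (\ref{eq:F}) over three families of rankings.
\begin{center}
\fbox{\begin{tabular}{ll}
\textbf{P.0} (empty slots) & Any slot may be empty.\\
\textbf{P.1} (flexible length) & Empty slots appear only after the last item.\\
\textbf{P.2} (fixed length) & No slot is empty.
\end{tabular}}
\end{center}
Problems \textbf{P.1} and \textbf{P.2} are those of \citet{tang}. With a single patience level, \textbf{P.0} and \textbf{P.1} are both equivalent to $\max\{f_k(S):|S|\le k\}$. We write $\pi^*$ and $\OPT$ for an optimal solution and the optimal value of the problem under discussion. An algorithm has ratio $\alpha$ if its expected value is at least $\alpha\,\OPT$ on every instance.

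\section{NSM with Empty Slots}

We start with the negative result, whose construction is reused in the next two sections.

\subsection{Hard instances}

Let $\Delta=\{(x,y):x,y\ge0,\ x+y\le1\}$. The variable $x$ will measure hidden optimal items and $y$ the other items. Writing $s=1-y$, define
\[
g(y)=\frac{s-s^4}{3},\qquad
\varphi(x,y)=
\begin{cases}
\frac13\bigl(s-s^4+x(4s^3-1)\bigr)&\text{if }2x\le s,\\[3pt]
\frac13(s-x)(1+16x^3)&\text{if }s\le2x\le1,\\[3pt]
x+y-4xy&\text{if }2x\ge1.
\end{cases}
\]
The function $g$ is concave on $[0,1]$, with $g(0)=0$ and $g'(0)=1$. Its maximum is attained at $s=4^{-1/3}$ and equals $\rho$. Hence
\begin{equation}\label{eq:g}
g(y)\le\min\{y,\ \rho,\ (1-y)/3\}.
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is continuously differentiable on $\Delta$, and:
\begin{enumerate}
\item[(a)] both partial derivatives are non-increasing in each variable;
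\item[(b)] $\max\{0,x-3y\}\le\varphi(x,y)\le x+y$;
\item[(c)] $\varphi(0,y)=g(y)$ and $\varphi_x(0,y)=\varphi_y(0,y)=g'(y)$.
\end{enumerate}
\end{lemma}

Fix an integer $d\in[k]$ and a set $O\subseteq V$. Let $a(S)=\max\{|S\cap O|-d,0\}$, and define
\begin{equation}\label{eq:hard}
f_j^O(S)=\frac{m_j}{j}\cdot
\begin{cases}
\varphi\Bigl(\dfrac{a(S)}{m_j},\dfrac{|S|-a(S)}{m_j}\Bigr)&\text{if }|S|\le m_j,\\[8pt]
-(|S|-m_j)^2&\text{if }|S|>m_j.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:submod}
Each $f_j^O$ is submodular.
\end{lemma}

Both lemmas are proved in the appendix. Lemma \ref{lem:phi} gives
\begin{align}
&0\le f_j^O(S)\le|S|/j&&\text{if }|S|\le m_j,\label{eq:range}\\
&f_j^O(S)=(m_j/j)\,g(|S|/m_j)&&\text{if }|S|\le m_j\text{ and }|S\cap O|\le d,\label{eq:blind}\\
&f_j^O(S)\ge1-4d/j&&\text{if }S\subseteq O\text{ and }|S|=j\ge d.\label{eq:planted}
\end{align}
In particular, these utilities have slack $\delta$.

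\begin{lemma}\label{lem:hide}
Let $n=\lceil11k^2/d\rceil$, and fix the weights. For every algorithm that makes at most $K$ queries, there is a $k$-set $O$ with the following property. On the utilities $f_j^O$, the output contains more than $d$ items of $O$ with probability at most $p:=(K+1)2^{-d}$.
\end{lemma}

\begin{proof}
Choose $O$ uniformly among the $k$-sets. For a fixed set $S$ with $|S|\le2k$,
\[
\Pr[|S\cap O|>d]\le\binom{2k}{d}\Bigl(\frac kn\Bigr)^d\le\Bigl(\frac{2ek^2}{dn}\Bigr)^d\le2^{-d}.
\]
Fix the random bits of the algorithm and run it on the utilities $f_j^\emptyset$. This run does not depend on $O$. With probability at least $1-p$, its output and all its queries of size at most $2k$ contain at most $d$ items of $O$. On such queries $f_j^O=f_j^\emptyset$. The same equality holds on all larger queries, since $m_j\le2k$. In this event the algorithm has the same run, and the same output, on the utilities $f_j^O$. Averaging over the random bits and then fixing a suitable $O$ proves the lemma.
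\end{proof}

\begin{theorem}\label{thm:hard0}
Fix $\delta\in[0,1]$ and $\varepsilon\in(0,1]$. Achieving ratio $(1+\delta)\rho+\varepsilon$ for \textbf{P.0} or \textbf{P.1} with slack $\delta$ requires $2^{\Omega(\varepsilon^2n)}$ queries, even with a single patience level.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:hide} with a single patience level, large $k$, and $d=\lceil\varepsilon k/16\rceil=\Theta(\varepsilon^2n)$. By (\ref{eq:planted}), $\OPT\ge1-\varepsilon/4-4/k$. By (\ref{eq:g}), (\ref{eq:range}) and (\ref{eq:blind}), the expected value of the output is at most $\alpha+1/k+p$, where $\alpha=(1+\delta)\rho\le1/3$. Since
\[
(\alpha+\varepsilon)(1-\varepsilon/4)\ge\alpha+2\varepsilon/3,
\]
ratio $\alpha+\varepsilon$ forces $p\ge\varepsilon/2$ for large $k$. Thus $K+1\ge\varepsilon2^{d-1}$.
\end{proof}

\subsection{Algorithm design}

We now assume only slack $0$. Add a set $D$ of $k$ dummy items, which represent empty slots. For a set of pairs $W\subseteq[k]\times(V\cup D)$, define
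\[
W_{[j]}=\{i\in V:(q,i)\in W\text{ for some }q\le j\},\qquad F(W)=\sum_{j}\lambda_jf_j(W_{[j]}).
\]
We use two properties of this extension.
\begin{enumerate}
\item If $W$ has at most one pair per slot, then $|W_{[j]}|\le j$ for all $j$, so $F(W)\ge0$. Deleting the dummies and all but the earliest copy of each item gives a solution of \textbf{P.0} with the same value.
\item If the pairs in a set $M$ have distinct items, then $Y\mapsto F(W\cup Y)$ is submodular on the subsets of $M$, for every $W$. This is because each term $f_j(W_{[j]}\cup Y_{[j]})$ is submodular in $Y$.
\end{enumerate}

In each round, Algorithm \ref{alg} computes a best assignment of items to all open slots and keeps one random pair of it. The assignment is a maximum-weight bipartite matching. The algorithm runs in polynomial time and makes $O(nk^2)$ queries. It queries $f_j$ only on sets of at most $j$ items.

\begin{algorithm}[ht]
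\caption{\textsf{Random-Slot-Greedy}}\label{alg}
\begin{algorithmic}[1]
\STATE $W\leftarrow\emptyset$, $Q\leftarrow[k]$
\WHILE{$Q\ne\emptyset$}
\STATE find pairs $\sigma_q=(q,i_q)$ for $q\in Q$, with distinct $i_q\in V\cup D$, maximizing $\sum_{q\in Q}F(\sigma_q\mid W)$
\STATE draw $q\in Q$ uniformly at random
\STATE $W\leftarrow W\cup\{\sigma_q\}$, $Q\leftarrow Q\setminus\{q\}$
\ENDWHILE
\RETURN $W$, after deleting dummies and later copies of items
\end{algorithmic}
\end{algorithm}

Every $\sigma_q$ has non-negative marginal value, since otherwise an unused dummy would improve the matching. Hence $F(W)$ never decreases.

\subsection{Performance analysis}

Write $\pi^*$ as pairs $o_1,\dots,o_k$, one per slot, with distinct dummies in its empty slots. For a set $X$ of slots, let $O_X=\{o_q:q\in X\}$. For a state $(W,Q)$ of the algorithm, define
\[
G=F(W),\qquad A=\E_X F(W\cup O_X),
\]
where $X$ contains each slot of $Q$ independently with probability $1/2$. Let $G_r$ and $A_r$ be the expectations of $G$ and $A$ at the time when $|Q|=r$. By (\ref{eq:half}),
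\begin{equation}\label{eq:start}
G_k\ge0,\qquad A_k\ge(\OPT+G_k)/2 .
\end{equation}

\begin{lemma}\label{lem:step}
For $1\le r\le k$,
\[
G_{r-1}\ge\Bigl(1-\frac2r\Bigr)G_r+\frac2rA_r,\qquad
A_{r-1}\ge\frac1rG_r+\Bigl(1-\frac3r\Bigr)A_r .
\]
This also holds for any other rule that chooses the pairs $\sigma_q$ with distinct items and satisfies
\begin{equation}\label{eq:greedy}
\sum_{q\in Q}F(\sigma_q\mid W)\ge\sum_{q\in Q}F(o_q\mid W).
\end{equation}
\end{lemma}

\begin{proof}
Algorithm \ref{alg} satisfies (\ref{eq:greedy}). Condition on a state with $|Q|=r$ and on the pairs $\sigma_q$. By (\ref{eq:greedy}) and (\ref{eq:sub}), the expected increase of $G$ is at least
\[
\frac1r\sum_{q\in Q}F(o_q\mid W)=\frac2r\,\E_X\sum_{q\in X}F(o_q\mid W)\ge\frac2r(A-G).
\]
This gives the first inequality.

If slot $q$ is drawn, the new value of $A$ is $\E_XF(W\cup\{\sigma_q\}\cup O_{X\setminus\{q\}})$. We split the change into two parts. Removing $q$ from $X$ decreases the value, on average over $q$, by
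\[
\frac1r\,\E_X\sum_{q\in X}F(o_q\mid W\cup O_{X\setminus\{q\}})\le\frac{A-G}{r},
\]
by the first inequality in (\ref{eq:sub}).

Next we add $\sigma_q$. The set $X\setminus\{q\}$ is distributed as $X$ conditioned on $q\notin X$, an event of probability $1/2$. The average change is therefore
\begin{align*}
\frac2r\,\E_X\sum_{q\in Q\setminus X}F(\sigma_q\mid W\cup O_X)
&\ge\frac2r\Bigl(\E_XF\bigl(W\cup O_X\cup\{\sigma_q:q\in Q\setminus X\}\bigr)-A\Bigr)\\
&\ge-\frac2rA .
\end{align*}
The first step uses (\ref{eq:sub}). The second holds because the displayed union has exactly one pair per slot, so its value is non-negative. In total, the expected new value is at least $A-(A-G)/r-2A/r$. Taking expectations over the state completes the proof.
\end{proof}

We solve this recurrence with an error term, which will be needed in Section \ref{sec:single}.

\begin{lemma}\label{lem:rec}
Let $N\ge4$, $2\le r_0\le N$ and $Z\ge0$. Suppose that real numbers $G_r,A_r$ satisfy $G_N\ge0$ and $A_N\ge Z/2$. Suppose also that, for $r_0<r\le N$, they satisfy the two inequalities of Lemma \ref{lem:step}, with some $e_r\ge0$ subtracted from the right-hand sides. Then
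\[
G_{r_0}\ge Z\,\Psi_N(r_0)-\sum_{r=r_0+1}^Ne_r,\qquad\text{where}\quad
\Psi_N(r)=\frac13\left(\frac rN-\frac{\binom r4}{\binom N4}\right).
\]
Moreover, $\Psi_N(r)\ge(s-s^4)/3$ for $s=r/N$.
\end{lemma}

\begin{proof}
Let $u_r=r/N$ and $v_r=\binom r4/\binom N4$. Then $u_{r-1}=(1-1/r)u_r$ and $v_{r-1}=(1-4/r)v_r$. Substitution shows that
\[
\widehat G_r=Z\,\frac{u_r-v_r}{3},\qquad \widehat A_r=Z\,\frac{u_r+2v_r}{6}
\]
satisfy both inequalities of Lemma \ref{lem:step} with equality, and that $(\widehat G_N,\widehat A_N)=(0,Z/2)$. For $r\ge3$, the two coefficients in each inequality are non-negative and sum to at most $1$. Downward induction therefore shows that $G_r-\widehat G_r$ and $A_r-\widehat A_r$ are both at least $-\sum_{r'>r}e_{r'}$. The last claim follows from $v_r\le u_r^4$.
\end{proof}

\begin{theorem}\label{thm:alg0}
For every $k$, Algorithm \ref{alg} has ratio at least $\rho=4^{-4/3}$ for \textbf{P.0} with slack $0$.
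\end{theorem}

\begin{proof}
The expected value of the output is $G_0$, and $G_0\ge G_r$ for all $r$. If $k\le3$, Lemma \ref{lem:step} and (\ref{eq:start}) give $G_{k-1}\ge G_k+(\OPT-G_k)/k\ge\OPT/3$.

Let $k\ge4$. Lemma \ref{lem:rec} gives $G_0\ge\Psi_k(r)\OPT$ for $2\le r\le k$. This also holds for $r\in\{0,1\}$, because then $\Psi_k(r)\le\Psi_k(2)$. Average this bound over $r\sim\mathrm{Binomial}(k,s)$ with $s=4^{-1/3}$. Since $\E r=sk$ and $\E\binom r4=s^4\binom k4$, we obtain $G_0\ge\frac13(s-s^4)\OPT=\rho\,\OPT$.
\end{proof}

\textbf{Remark 1:} The analysis explains the shape of $\varphi$. Once a fraction $y$ of the slots is filled, half of the remaining optimum corresponds to $x=(1-y)/2$. To the left of this line, $\varphi$ is linear in $x$, so both estimates involving $A-G$ are tight. In the middle region, $\varphi$ is linear in $y$ and vanishes when $x+y=1$, so the estimate for adding $\sigma_q$ is tight.

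\section{NSM with Flexible Length}

At slack $0$, a customer with utility $f_j^O$ receives nothing from $j$ items that miss $O$. A ranking with empty slots can leave a constant fraction of every prefix empty. A solution of \textbf{P.1} can do this at only one scale.

\begin{theorem}\label{thm:hard1}
For every $\delta\in[0,1]$ and all sufficiently large $k$, achieving ratio $\delta/3+3/\ln k$ for \textbf{P.1} with slack $\delta$ requires $2^{\Omega(k^{1/4})}$ queries, on ground sets of size $O(k^{7/4})$.
\end{theorem}

\begin{proof}
Let $d=\lfloor k^{1/4}\rfloor$. Set $\lambda_j=1/j$ for $d^2<j\le k$ and $\lambda_j=0$ otherwise. Then $\Lambda:=\sum_j\lambda_j\ge\frac12\ln k-1$. Apply Lemma \ref{lem:hide} to an algorithm with $K\le2^{d/2}$ queries. Listing $O$ in any order gives $\OPT\ge(1-4/d)\Lambda$, by (\ref{eq:planted}).

Suppose that the output $\pi$ has length $\ell$ and contains at most $d$ items of $O$. For $d^2<j\le\ell$, the set $\pi_{[j]}$ has exactly $j$ items. Hence (\ref{eq:g}) and (\ref{eq:blind}) give
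\[
f_j^O(\pi_{[j]})\le\frac{m_j-j}{3j}\le\frac\delta3+\frac1{d^2}.
\]
For $j>\ell$, (\ref{eq:range}) gives $f_j^O(\pi_{[j]})\le\ell/j$. Therefore
\[
F(\pi)\le\Bigl(\frac\delta3+\frac1{d^2}\Bigr)\Lambda+\sum_{j>\ell}\frac{\ell}{j^2}
\le\Bigl(\frac\delta3+\frac1{d^2}\Bigr)\Lambda+1 .
\]
Every other output has value at most $\Lambda$, by (\ref{eq:range}). The ratio is thus at most
\[
\frac{\delta/3+d^{-2}+1/\Lambda+p}{1-4/d}\le\frac\delta3+\frac{2+o(1)}{\ln k}.\qedhere
\]
\end{proof}

\subsection{Approximation algorithms for \textbf{P.1}}

We match this bound up to a constant factor by removing empty slots in two ways. The first fills them with random items.

\begin{lemma}\label{lem:pad}
Let $\pi$ be a solution of \textbf{P.0} on an instance with slack $\delta$. Obtain $\pi'$ by filling its empty slots with distinct, uniformly random unused items. Then
\[
\E F(\pi')\ge\min\Bigl\{\frac{\delta}{1+\delta},\,1-\frac kn\Bigr\}F(\pi).
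\]
\end{lemma}

\begin{proof}
Let $\pi$ contain $\ell$ items. Fix $j$ and let $a=|\pi_{[j]}|$. If $a=j$, the $j$-th term is unchanged. Otherwise, let $X_b$ be a uniformly random set of $b$ unused items. The function $b\mapsto\E f_j(\pi_{[j]}\cup X_b)$ is concave and non-negative for $0\le b\le B:=\min\{m_j-a,n-\ell\}$. Hence
\begin{equation}\label{eq:pad}
\E f_j(\pi'_{[j]})\ge\Bigl(1-\frac{j-a}{B}\Bigr)f_j(\pi_{[j]}).
\end{equation}
It remains to note that $\frac{j-a}{m_j-a}\le\frac j{m_j}\le\frac1{1+\delta}$ and $\frac{j-a}{n-\ell}\le\frac{k-\ell}{n-\ell}\le\frac kn$.
\end{proof}

The second way serves only a window of patience levels, $I_J=\{j\in[k]:J\le j\le3J/2\}$.

\begin{lemma}\label{lem:window}
For every $J\in[k]$, with slack $0$, one can compute in polynomial time a solution of \textbf{P.1} of expected value at least $\frac\rho4\sum_{j\in I_J}\lambda_jf_j(\pi^*_{[j]})$.
\end{lemma}

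\begin{proof}
The function $h=\sum_{j\in I_J}\lambda_jf_j$ is submodular, and it is non-negative on sets of at most $J$ items. Theorem \ref{thm:alg0}, with the single patience level $J$, gives a set $S$ with $|S|\le J$ and $\E h(S)\ge\rho\max_{|X|\le J}h(X)$. List $S$ in any order, without gaps. Every level in $I_J$ sees all of $S$, and the other levels contribute non-negative values.

It remains to find a set $X$ with $|X|\le J$ and $h(X)\ge\frac14\sum_{j\in I_J}\lambda_jf_j(\pi^*_{[j]})$. Split $\pi^*_{[J]}$ into two parts of size at most $\lceil J/2\rceil$. Let $T=\pi^*_{[\max I_J]}\setminus\pi^*_{[J]}$, so that $|T|\le\lfloor J/2\rfloor$. Let $X$ consist of a uniformly random one of the two parts and an independent, uniformly random subset of $T$. Then $|X\cup T|\le J$.

Fix $j\in I_J$ and put $Y=X\cap\pi^*_{[j]}$. The sets $Y$ and $\pi^*_{[j]}\setminus Y$ have the same distribution, so (\ref{eq:half}) gives $\E f_j(Y)\ge\frac12f_j(\pi^*_{[j]})$. Given $Y$, the set $X\setminus Y$ is a uniformly random subset of $T'=T\setminus\pi^*_{[j]}$. Since $|Y\cup T'|\le J\le j$, a second use of (\ref{eq:half}) gives $\E[f_j(X)\mid Y]\ge\frac12f_j(Y)$. Summing over $j$ proves the required bound in expectation, and hence for some $X$.
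\end{proof}

\begin{theorem}\label{thm:alg1}
With slack $\delta$, \textbf{P.1} has a polynomial-time algorithm of ratio
\[
\frac\rho4\max\Bigl\{\frac\delta3,\ \frac1{1+\log_{3/2}k}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Return the best of the following candidates. First, the windows starting at $J_1=1$ and $J_{t+1}=\lfloor3J_t/2\rfloor+1$ cover $[k]$, and there are at most $1+\log_{3/2}k$ of them. Applying Lemma \ref{lem:window} to each gives the second term of the maximum.

Next let $k'=\lfloor k/2\rfloor\le n/2$. Run Algorithm \ref{alg} on the first $k'$ levels and apply Lemma \ref{lem:pad} with length $k'$. The resulting list earns at least a fraction $\rho\delta/(1+\delta)\ge\rho\delta/2$ of what $\pi^*$ earns on these levels. The levels above $k'$ are covered by at most two windows, to which we apply Lemma \ref{lem:window}. One of these three groups of levels contributes at least $\OPT/3$ to $\pi^*$. This gives ratio $\rho\delta/12$.
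\end{proof}

\textbf{Remark 2:} The proof uses slack only at levels $j\le k/2$. If every $f_j$ is non-negative on sets of at most $k$ items, these levels have slack $1$, and the ratio is at least $\rho/12$. This covers identical utilities at slack $0$, so the logarithmic loss requires utilities that differ.

\subsection{The exact threshold for a single patience level}\label{sec:single}

Write $f=f_k$ and $m=m_k$. Add $2k$ dummy items, on which $f$ does not depend. Random Greedy \citep{buchbinder} starts from $S_0=\emptyset$ and makes $k$ steps. In each step it forms the pool of the $k$ items outside $S_t$ with the largest marginal values, and adds a uniformly random one. The dummies ensure that all marginal values in the pool are non-negative, and they are discarded at the end.

\begin{theorem}\label{thm:single1}
With a single patience level and slack $\delta\in[0,1]$, Random Greedy has ratio $(1+\delta)\rho-O(1/k)$ for \textbf{P.1}. Hence ratio $(1+\delta)\rho-\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon>0$.
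\end{theorem}

\begin{proof}
Bounded $k$ can be handled by exhaustive search, so assume that $k$ is large. Pad an optimal set $O$ with dummies to size $k$. Let $X_b$ be a uniformly random $b$-subset of $O$, independent of the algorithm, and let $a_t(b)=\E f(S_t\cup X_b)$. For $b,c\in[k]$ we have
\begin{align}
a_{t+1}(0)&\ge(1-1/b)\,a_t(0)+a_t(b)/b,\label{eq:gain}\\
a_{t+1}(b)&\ge(1-1/c)\,a_t(b)\qquad\text{if }t+b+c\le m,\label{eq:damage}\\
a_t(b-1)&\ge(1-1/b)\,a_t(b)+a_t(0)/b.\label{eq:concave}
\end{align}
For (\ref{eq:gain}), the average marginal value in the pool is at least the average over $O$. The latter equals $\frac1b\E_{X_b}\sum_{i\in X_b}f(i\mid S_t)$, and we apply (\ref{eq:sub}). For (\ref{eq:damage}), let $Y$ be a uniformly random $c$-subset of the pool. Then
\[
a_{t+1}(b)-a_t(b)=\frac1c\,\E\sum_{i\in Y}f(i\mid S_t\cup X_b)\ge\frac1c\bigl(\E f(S_t\cup X_b\cup Y)-a_t(b)\bigr),
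\]
and the last union has at most $m$ items. Inequality (\ref{eq:concave}) is concavity in $b$.

Let $N=\lfloor m/2\rfloor$, which is at most $k$ because $\delta\le1$. Let $b_0=\lceil4^{-1/3}N\rceil\ge N/2$. For $b_0\le b\le N$, put $t=2(N-b)\le k$ and define
\[
G_b=a_t(0),\qquad A_b=a_t(b).
\]
Both are non-negative. Also $A_b\le2\,\OPT$, since $f(S_t\cup X_b)\le f(S_t)+f(X_b)-f(S_t\cap X_b)$.

Let $b>b_0$. Applying (\ref{eq:damage}) with $c=b$, and then with $c=b-1$, gives
\[
a_{t+1}(b)\ge(1-1/b)A_b,\qquad a_{t+2}(b)\ge(1-2/b)A_b .
\]
Two applications of (\ref{eq:gain}) now give
\[
G_{b-1}\ge\Bigl(1-\frac1b\Bigr)^2G_b+\frac2b\Bigl(1-\frac1b\Bigr)A_b
\ge\Bigl(1-\frac2b\Bigr)G_b+\frac2bA_b-\frac{4\,\OPT}{b^2}.
\]
By (\ref{eq:concave}) at time $t+2$, and since $G_{b-1}\ge G_b$,
\[
A_{b-1}\ge\Bigl(1-\frac1b\Bigr)\Bigl(1-\frac2b\Bigr)A_b+\frac{G_{b-1}}b\ge\frac1bG_b+\Bigl(1-\frac3b\Bigr)A_b .
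\]
Finally, concavity gives $A_N\ge(N/k)\OPT$. Lemma \ref{lem:rec} applies with $Z=(2N/k)\OPT$ and total error at most $4\,\OPT/b_0$. Since $2N/k\ge1+\delta-1/k$, it yields
\[
\E f(S_k)\ge G_{b_0}\ge\bigl((1+\delta)\rho-O(1/k)\bigr)\OPT.\qedhere
\]
\end{proof}

\section{NSM with Fixed Length}

When every slot must be filled, an algorithm can no longer stop near the maximum of $g$.

\begin{theorem}\label{thm:hard2}
Fix $\delta\in[0,1]$ and $\varepsilon\in(0,1]$. Achieving ratio $\delta/3+\varepsilon$ for \textbf{P.2} with slack $\delta$ requires $2^{\Omega(\varepsilon^2n)}$ queries. With slack $0$, an algorithm making $K$ queries has ratio at most $(K+1)2^{-\Omega(n)}$. Both statements hold with $k\le n/2$, a single patience level and identical utilities.
\end{theorem}

\begin{proof}
Use a single patience level and give every level the utility $f_k^O$. This instance has slack $\delta$. Lemma \ref{lem:hide} still applies, since every query is now a query to $f_k^O$, and its ground set has $n\ge11k$. The output has exactly $k$ items. By (\ref{eq:g}), (\ref{eq:range}) and (\ref{eq:blind}), its expected value is at most $\lceil\delta k\rceil/(3k)+p$.

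The first statement follows by the calculation in Theorem \ref{thm:hard0}, with $\alpha=\delta/3$. For the second, take $k=8d$, so that $n=704d$. Then $\OPT\ge1/2$ by (\ref{eq:planted}), and the ratio is at most $2p=2(K+1)2^{-n/704}$.
\end{proof}

The linear dependence on $\delta$ is correct, and the coefficient $1/3$ is sharp for a single patience level.

\begin{theorem}\label{thm:alg2}
Fix $\delta\in(0,1]$ and let $k\le n/2$. With slack $\delta$, \textbf{P.2} has a polynomial-time algorithm of ratio $\rho\delta/(1+\delta)$. With a single patience level, it has one of ratio $\frac\delta3(1-2\delta^{3/4})-\varepsilon$, for every fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
Since \textbf{P.0} relaxes \textbf{P.2}, the first claim follows from Theorem \ref{thm:alg0} and Lemma \ref{lem:pad}.

For the second claim, we may again assume that $k$ is large. Run Residual Random Greedy without dummies. That is, given $S$, let $M$ consist of the $k-|S|$ items outside $S$ with the largest marginal values, even if these are negative, and add a uniformly random item of $M$. Stop when $r=\lceil\delta^{1/4}k\rceil$ slots remain, and fill these with uniformly random unused items.

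For the analysis, match $M$ to the open slots in each round, as follows. If slot $q$ is open and the optimal item $\pi_q^*$ lies in $M$, match it to $q$. Match the remaining items arbitrarily. The slot of the drawn item is closed, so the closed slot is uniformly random. With a single patience level, this assignment of slots does not affect the value.

By induction, $\pi_q^*\notin S$ for every open slot $q$. The choice of $M$ therefore implies (\ref{eq:greedy}). Lemmas \ref{lem:step} and \ref{lem:rec} give $\E f_k(S)\ge\frac13(s-s^4)\OPT$ at the stopping time, where $s=r/k$.

Since $n\ge m_k$, inequality (\ref{eq:pad}) shows that the random items preserve at least a fraction $\delta/(\delta+s)$ of this value. The ratio is at least
\[
\frac\delta3(1-s^3)\frac{s}{s+\delta}\ \ge\ \frac\delta3\Bigl(1-s^3-\frac\delta s\Bigr)\ \ge\ \frac\delta3(1-2\delta^{3/4})-O(1/k).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

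\bibitem[Aggarwal and Lu(2026)]{aggarwal}
Aggarwal, V., Y. Lu. 2026. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

\bibitem[Asadpour et~al.(2022)]{asadpour}
Asadpour, A., R. Niazadeh, A. Saberi, A. Shameli. 2022. Sequential submodular maximization and applications to ranking an assortment of products. \emph{Operations Research}. arXiv:2002.09458.

\bibitem[Bodek and Feldman(2022)]{bodek}
Bodek, K., M. Feldman. 2022. Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412.

\bibitem[Buchbinder et~al.(2014)]{buchbinder}
Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. \emph{Proceedings of SODA}, 1433--1452.

\bibitem[Chen and Kuhnle(2026)]{chen}
Chen, Y., A. Kuhnle. 2026. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

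\bibitem[Feige et~al.(2011)]{feige}
Feige, U., V. S. Mirrokni, J. Vondr\'ak. 2011. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing} \textbf{40} 1133--1153.

\bibitem[Feldman and Kuhnle(2026)]{feldman}
Feldman, M., A. Kuhnle. 2026. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

\bibitem[Harshaw et~al.(2019)]{harshaw}
Harshaw, C., M. Feldman, J. Ward, A. Karbasi. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. \emph{Proceedings of ICML}. arXiv:1904.09354.

\bibitem[Nemhauser and Wolsey(1978)]{nemhauser}
Nemhauser, G. L., L. A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research} \textbf{3} 177--188.

\bibitem[Qi(2022)]{qi}
Qi, B. 2022. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.

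\bibitem[Tang and Yuan(2023)]{tang}
Tang, S., J. Yuan. 2023. Non-monotone sequential submodular maximization. arXiv:2308.08641.

\bibitem[Vondr\'ak(2013)]{vondrak}
Vondr\'ak, J. 2013. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing} \textbf{42} 265--304.

\end{thebibliography}

\section{Appendix: Missing Proofs}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
With $s=1-y$, the derivatives of the three pieces are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
&2x\le s&s\le2x\le1&2x\ge1\\\hline
\varphi_x&\frac13(4s^3-1)&16x^2s-\frac13(1+64x^3)&1-4y\\
\varphi_y&\frac13(4s^3-1)-4xs^2&-\frac13(1+16x^3)&1-4x\\
\varphi_{xx}&0&-32x(2x-s)&0\\
\varphi_{xy}&-4s^2&-16x^2&-4\\
\varphi_{yy}&-4s(s-2x)&0&0
\end{array}
\]
On the line $s=2x$, the first two pieces both give
\[
(\varphi,\varphi_x,\varphi_y)=\tfrac13\bigl(x+16x^4,\ 32x^3-1,\ -1-16x^3\bigr).
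\]
On the line $x=1/2$, the last two pieces both give $(\varphi,\varphi_x,\varphi_y)=(\frac12-y,\,1-4y,\,-1)$. Thus $\varphi$ is continuously differentiable. Every second derivative in the table is non-positive on its region, which proves (a). Setting $x=0$ in the first piece proves (c).

For (b), note that $\varphi(x,0)=x$, and that the table gives $-3\le\varphi_y\le1$ on $\Delta$. Hence $x-3y\le\varphi\le x+y$. The second piece is non-negative because $x\le s$. The third is non-negative because $4xy\le(x+y)^2\le x+y$. The first is linear in $x$, and it is non-negative at both $x=0$ and $x=s/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:submod}]
Let $m=m_j$, $\theta=d/m$ and $h=(j/m)f_j^O$. On $\Delta$, define
\[
\psi(x,y)=
\begin{cases}
g(x+y)&\text{if }x\le\theta,\\
\varphi(x-\theta,y+\theta)&\text{if }x\ge\theta.
\end{cases}
\]
For $|S|\le m$ we have $h(S)=\psi(|S\cap O|/m,\,|S\setminus O|/m)\in[0,1]$. By Lemma \ref{lem:phi}(c), the values and gradients of the two pieces agree on $x=\theta$. By Lemma \ref{lem:phi}(a) and the concavity of $g$, both partial derivatives of $\psi$ are therefore non-increasing in each variable.

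It suffices to prove that
\[
h(S\cup\{i\})+h(S\cup\{i'\})\ge h(S)+h(S\cup\{i,i'\})
\]
for distinct $i,i'\notin S$. There are four cases.
\begin{enumerate}
\item Let $|S|\le m-2$. Then $h(i\mid S)$ is the integral of a partial derivative of $\psi$ along a segment of length $1/m$. Adding $i'$ shifts this segment by $1/m$ in a positive coordinate direction, within $\Delta$. This cannot increase the integral.
\item If $|S|=m-1$, the left side is at least $0$, and the right side is at most $1-1=0$.
\item If $|S|=m$, the left side is $-2$, and the right side is at most $1-4=-3$.
\item If $|S|>m$, the inequality follows from the concavity of $t\mapsto-(t-m)^2$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
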